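\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf The critical dimension of the variational\\ Bernstein--von Mises theorem for $\alpha$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayes (VB) can be run with a R\'enyi $\alpha$-divergence, and orders $\alpha>1$ are a common remedy for under-dispersion. We determine how fast the number of parameters $p$ may grow with the sample size $n$ if the resulting mean-field posterior is to obey a Bernstein--von Mises theorem. For uniformly smooth and identifiable latent variable models on bounded parameter sets, the total variation distance to an explicit normal law is $O_P(\sqrt{p^2/n})$ when $0<\alpha<1$, and $O_P(\sqrt{p^3/n})$ when $\alpha>1$. The second case needs one further condition, which is automatic without latent variables. Over this class of models, neither $p^2=o(n)$ nor $p^3=o(n)$ can be weakened. For each $\alpha>1$, we construct a regular exponential family with $p=o(n)$ whose exact posterior is always asymptotically normal, while its fully factorized VB posterior stays away from every normal law if $p^3/n$ has a positive or infinite limit. At the threshold, one marginal is too wide by a factor of order $\sqrt p$ and has a skewed limit, determined by an entropy-regularized optimal transport problem. For $\alpha<1$, we verify all conditions in multivariate Gaussian mixtures with bounded, ordered and separated means.
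\end{abstract}

\section{Introduction}

Variational inference replaces a posterior distribution by its closest member in a tractable family \citep{blei}. When closeness is measured by the usual Kullback--Leibler (KL) divergence and the family consists of product distributions, the approximation tends to be too narrow. R\'enyi's $\alpha$-divergences are among the best known alternatives \citep{minka,li}. Orders $\alpha>1$ force the approximation to cover the posterior and give upper bounds on the evidence; the case $\alpha=2$ is the $\chi$-variational inference of \citet{dieng}. The motivation for all these methods is inference with many parameters, yet little is known about the shape of the R\'enyi approximation in that regime.

Distributional theory for VB began with a fixed number of parameters. \citet{wang} formulated a variational Bernstein--von Mises theorem for the KL divergence. \citet{han} showed that, with local latent variables, the limiting precision is the diagonal of the complete-data information. For R\'enyi divergences with $\alpha>1$, \citet{jaiswal} gave sufficient conditions for consistency. \citet{margossian} characterized and compared the optimal factorized Gaussian approximations of a Gaussian target.

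With increasing dimension, \citet{spokoiny} obtained normality of the exact posterior under $p^3=o(n)$, and \citet{katsevich} showed that $p^2=o(n)$ suffices in several standard models. Quantitative results for KL-based approximations include \citet{kr} and \citet{sheng}, while \citet{zhang} treated contraction rates. \citet{dhaka} found that mass-covering divergences become hard to estimate and optimize as the dimension grows. Our starting point is \citet{yan}, who studied the KL variational Bernstein--von Mises theorem for latent variable models under $p^3=o(n)$. They emphasized that this dimension agrees with the classical one, and proposed $\alpha$-divergences as a direction for further work.

This raises the question of whether the critical dimension belongs to the statistical model or also depends on the divergence. We show that it depends on the divergence. For $\alpha>1$, the cubic condition is a real limitation of the global minimizer, even where the exact posterior has no such limitation.

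Let $x_1,\ldots,x_n$ be independent observations from $f(x\mid\theta_0)=\int f(x,z\mid\theta_0)\,dz$, and let $\pi$ be a prior density on $\Theta\subset\R^p$. The joint posterior of the parameter and the local latent variables is
\[
P(\theta,z)\propto\pi(\theta)\prod_{i=1}^n f(x_i,z_i\mid\theta).
\]
Models without latent variables are included by letting $z_i$ take a single value. Partition the coordinates of $\theta$ into blocks $\theta_{(j)}$, and put
\[
\mathcal Q=\Big\{q(\theta,z)=\prod_jq_{(j)}(\theta_{(j)})\prod_{i=1}^nq_i(z_i)\Big\}.
\]
The factors are arbitrary probability densities. We call the family fully factorized if all blocks have size one. For fixed $\alpha\in(0,\infty)\setminus\{1\}$, the VB posterior $q^*$ minimizes
\[
D_\alpha(P\|q)=\frac1{\alpha-1}\log\int P^\alpha q^{1-\alpha}
\]
over $\mathcal Q$. Standard VB corresponds to the limit of $D_\alpha/\alpha$ as $\alpha\downarrow0$. Under the regularity conditions of Section~\ref{sec:prelim}, our results are the following.
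\begin{itemize}
\item[(1)] We prove a non-asymptotic variational Bernstein--von Mises theorem with squared total variation error of order $\kappa p^2/n$. The factor $\kappa$ is determined by the information matrices, the blocks and $\alpha$.
\item[(2)] For $\alpha<1$, $\kappa$ is bounded. Thus $p^2=o(n)$ suffices, and an example shows that it is needed for approximation by the stated normal law.
\item[(3)] For $\alpha>1$, $\kappa$ is at most of order $p$. Thus $p^3=o(n)$ suffices, and an example shows that it is needed for approximation by \emph{any} normal law.
\item[(4)] In that example, we identify the non-normal limit at $p^3\asymp n$.
\end{itemize}

Section~\ref{sec:prelim} gives the conditions and two expansions. Section~\ref{sec:gauss} studies the Gaussian problem that defines the limit. Section~\ref{sec:bvm} contains the Bernstein--von Mises theorem, and Section~\ref{sec:sharp} establishes the critical dimensions. Section~\ref{sec:gmm} treats Gaussian mixtures, and Section~\ref{sec:end} concludes. Complete proofs are in the Appendix.

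\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the order of symmetric matrices, and $A_{jj}$ for the $j$-th diagonal block of $A$. The closed ball is $B(\theta,r)$, and $\partial_u$ is the derivative in $\theta$ along $u$. Total variation distance, with values in $[0,1]$, is denoted by $\TV$, and differential entropy by $\Ent$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and the constant $L$ below.

\subsection{The conditions and the VB posterior}
Let $X\sim f(\cdot\mid\theta_0)$ and $K(\theta)=\KL\{f(\cdot\mid\theta_0)\|f(\cdot\mid\theta)\}$. The model may change with $n$, but $L\ge1$ is fixed.
\begin{enumerate}[label=(C\arabic*)]
\item $\Theta$ is compact and convex, $B(\theta_0,1/L)\subset\Theta\subset B(\theta_0,L)$, and $\log\pi$ is $Lp$-Lipschitz on $\Theta$.
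\item The set $\{z:f(x,z\mid\theta)>0\}$ does not depend on $\theta$. On this set, $\log f(x,z\mid\theta)$ is three times continuously differentiable in $\theta$, and
\[
|\partial_u^k\log f(x,z\mid\theta)|\le N(x,u)^k,\qquad k=1,2,3,\quad\theta\in\Theta .
\]
Here $N(x,\cdot)$ is a seminorm with $\E\exp\{N(X,u)^2/L^2\}\le2$ for every unit vector $u$.
\item $K(\theta)\ge\|\theta-\theta_0\|^2/L$ on $\Theta$.
\item $K(\theta)-(1-1/\alpha)\,\E D_\alpha\{f(\cdot\mid X,\theta)\|f(\cdot\mid X,\theta_0)\}\ge\|\theta-\theta_0\|^2/L$ on $\Theta$.
\end{enumerate}
Condition (C4) follows from (C3) if $\alpha<1$, or if there are no latent variables. Otherwise it limits how strongly the conditional law of $z$ may depend on $\theta$. Define the observed and missing information matrices by
\[
V=-\E\nabla^2\log f(X\mid\theta_0),\qquad W=\E\Var\{\nabla\log f(X,z\mid\theta_0)\mid X\},
\]
and set
\[
H_\beta=V+(1-\beta)W,\qquad H=H_\alpha,\qquad \Delta_n=V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla\log f(x_i\mid\theta_0).
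\]
When $W\ne0$, the matrix $H$ fails to be positive definite for large $\alpha$. Condition (C4) excludes this.

For $\alpha<1$, we let $q^*$ be any member of $\mathcal Q$ whose divergence is within $1/n$ of the infimum. For $\alpha>1$ the minimum is attained. The fixed-point and dual descriptions below are familiar \citep{minka,lapidoth}; we prove the form that we use.

\begin{lemma}\label{lem:dual}
Let $\alpha>1$ and assume (C1)--(C2). There is a unique minimizer $q^*$, and its factors are the corresponding marginals of $\nu^*\propto P^\alpha(q^*)^{1-\alpha}$. Without latent variables, $\nu^*$ maximizes
\[
F(\nu)=\alpha\,\E_\nu\log P+\Ent(\nu)+(\alpha-1)\sum_j\Ent(\nu_j)
\]
over densities $\nu$ on $\Theta$, where the $\nu_j$ are the block marginals. The maximum is finite.
\end{lemma}

\subsection{The local asymptotic normality expansion}
For $\beta\in\{1,\alpha\}$, let
\[
m_\beta(x;\theta,\eta)=\frac1\beta\log\int f(z\mid x,\eta)\Big\{\frac{f(x,z\mid\theta)}{f(x,z\mid\eta)}\Big\}^\beta dz .
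\]
Thus $m_1$ is the log-likelihood ratio. Put $\bar\theta=\theta_0+\Delta_n/\sqrt n$, $h=\sqrt n(\theta-\bar\theta)$ and $\Theta_n=\sqrt n(\Theta-\bar\theta)$. Define $G_\beta$ and $R_\beta$ on $\Theta_n$ by
\[
G_\beta(h)=\log\frac{\pi(\theta)}{\pi(\bar\theta)}+\sum_{i=1}^nm_\beta(x_i;\theta,\bar\theta)=-\frac12h^\top H_\beta h+R_\beta(h).
\]

\begin{lemma}\label{lem:lan}
Assume (C1)--(C4). Then $cI\preceq H_\beta\preceq CI$ for $\beta\in\{1,\alpha\}$. Let $y\ge1$ and $s=p+y\le c\sqrt n$. With probability at least $1-Ce^{-y}$, we have $\|\bar\theta-\theta_0\|\le1/(2L)$ and, for all $u\in\R^p$, $h,h'\in\Theta_n$ and $\beta\in\{1,\alpha\}$,
\begin{align}
\sum_{i=1}^nN(x_i,u)^4&\le Cn\|u\|^4,\label{eq:four}\\
|R_\beta(h)-R_\beta(h')|&\le Cn^{-1/2}(s+\|h\|^2+\|h'\|^2)\|h-h'\|,\label{eq:lip}\\
G_\beta(h)&\le1-c\|h\|^2.\label{eq:tail}
\end{align}
\end{lemma}

\subsection{The contribution of the local latent variables}
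Let $f_i=f(\cdot\mid x_i,\bar\theta)$ and $\varsigma=\operatorname{sign}(\alpha-1)$. For $q\in\mathcal Q$, put
\[
d=|\alpha-1|\sum_{i=1}^nD_\alpha(f_i\|q_i),
\]
and let $q(h)$ be the density of $h$ under $q$. The next lemma shows that arbitrary latent factors act on the parameter essentially through a linear tilt.

\begin{lemma}\label{lem:latent}
On the event of Lemma~\ref{lem:lan}, the following holds for every $q\in\mathcal Q$. If $d=\infty$, then $D_\alpha(P\|q)=\infty$. Otherwise $D_\alpha(P\|q)$ equals $(\alpha-1)^{-1}\log J(q)$ plus a constant independent of $q$, where
\[
J(q)=\int_{\Theta_n}\exp\{\varsigma d+\alpha G_\alpha(h)+b^\top h+\varphi(h)\}\,q(h)^{1-\alpha}dh .
\]
The vector $b$ and the function $\varphi$ satisfy $\|b\|\le C\sqrt d$, and $|\varphi(h)|\le C\sqrt{d/n}\,\|h\|^2$ for $\|h\|\le n^{1/4}$. If $\alpha<1$, then also
\begin{equation}\label{eq:constraint}
-d+\alpha G_\alpha(h)+b^\top h+\varphi(h)\le\alpha G_1(h),\qquad h\in\Theta_n .
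\end{equation}
\end{lemma}

\section{The Gaussian projection and its theoretical properties}\label{sec:gauss}

\subsection{The Gaussian projection}
The limit of $q^*$ will be the mean-field R\'enyi projection of a normal law with precision $H$. Its precision $\Psi$ is block diagonal and solves
\begin{equation}\label{eq:psi}
\Psi\succ0,\qquad S^{-1}:=\alpha H+(1-\alpha)\Psi\succ0,\qquad S_{jj}=\Psi_{jj}^{-1}\quad\text{for all }j.
\end{equation}
For blocks of size one and Gaussian factors, this projection was analyzed by \citet{margossian}. We need bounds uniform in $p$, and a comparison with non-Gaussian factors. Write $\gamma$ and $\gamma_S$ for the densities of $N(0,\Psi^{-1})$ and $N(0,S)$, let $\xi\sim\gamma_S$, and define
\[
\kappa=\max(1,\|S\|).
\]

\begin{lemma}\label{lem:gauss}
Assume (C1)--(C4). Equation \eqref{eq:psi} has a unique block diagonal solution. It satisfies $\Psi_{jj}\preceq H_{jj}$ and $\tr(HS)=p$. In particular, $S\succeq cI$, $\tr S\le Cp$ and $\kappa\le Cp$. If $\alpha<1$, then $\kappa\le C$, $\Psi\succeq cI$, and there is a constant $k_0>1$ such that every block product density $q$ satisfies
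\begin{equation}\label{eq:stab}
\big\|(q/\gamma)^{1-\alpha}\big\|_{L^{k_0}(\gamma_S)}\le\exp\{-c\TV(q,\gamma)^2\}.
\end{equation}
\end{lemma}

\begin{remark}\label{rem:cond}
For $\alpha>1$ the order $\kappa\asymp p$ occurs with well-conditioned $H$. Fix $0<\lambda<1-1/\alpha$ and put
\begin{equation}\label{eq:v}
v=\frac1{\alpha(1-\lambda)},\qquad\sigma^2=\frac{\alpha-1}{\alpha\lambda}-v>0.
\end{equation}
Take $H=I-(1-\lambda)\mathbf1\mathbf1^\top/p$ and blocks of size one. Uniqueness gives $\Psi=\psi I$, and $S\succ0$ forces $1/\psi>v+\sigma^2$. Hence $\tr S>p(v+\sigma^2)$, while the eigenvalues of $S$ on $\mathbf1^\perp$ are at most $v$. The remaining eigenvalue exceeds $p\sigma^2$. This is the condensation mechanism of the spherical model \citep{berlin}. A single direction fluctuates on the scale $\sqrt p$, where a cubic term of the log-likelihood has size $\sqrt{p^3/n}$.
\end{remark}

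\subsection{The exponential moment of the remainder}
Extend $R=\alpha R_\alpha$ to $\R^p$ by composing it with the projection onto $\Theta_n$. This preserves \eqref{eq:lip} and $R(0)=0$. Let $\bar R=\E R(\xi)$. Here and in the next lemma, the data are held fixed.

\begin{lemma}\label{lem:exp}
Fix $k\ge1$. There are constants $c_1,C$, depending also on $k$, with the following property. Let $r=c_1\sqrt n/\kappa$ and $a\in\R^p$, and suppose that $s_a=s+\|a\|^2$ satisfies $\kappa s_a^2\le n$. Then, on the event of Lemma~\ref{lem:lan},
\[
\frac1k\log\E\big[e^{kR(a+\xi)}1\{\|a+\xi\|\le r\}\big]\le\bar R+C\frac{\kappa s_a^2}n+C\frac{\|a\|s_a}{\sqrt n}.
\]
\end{lemma}

\section{Non-asymptotic properties of the VB posterior}\label{sec:bvm}

For $q\in\mathcal Q$, let $\tilde q$ be the law of $\sqrt n(\theta-\theta_0)$ under $q$.

\begin{theorem}[Variational Bernstein--von Mises theorem for $\alpha$-divergences]\label{thm:bvm}
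Fix $\alpha\in(0,\infty)\setminus\{1\}$ and assume (C1)--(C4). For every $y\ge1$, with probability at least $1-Ce^{-y}$, all $q\in\mathcal Q$ satisfy
\[
\TV\{\tilde q,N(\Delta_n,\Psi^{-1})\}^2\le C\Big\{\frac{\kappa(p+y)^2}n+D_\alpha(P\|q)-\inf_{q'\in\mathcal Q}D_\alpha(P\|q')\Big\}.
\]
\end{theorem}

\textit{Proof sketch of Theorem~\ref{thm:bvm}.} We bound the objective from both sides and keep $\bar R$, which may diverge, as a common term. For $\alpha<1$, \eqref{eq:constraint} shows that moving the latent factors costs more than the resulting tilt can gain, and \eqref{eq:stab} then controls $q(h)$. For $\alpha>1$, Jensen's inequality gives one side. For the other we use a product density whose tails are slightly heavier than Gaussian.

\begin{corollary}\label{cor:rates}
Under (C1)--(C4), for any choice of blocks,
\[
\TV\{\tilde q^*,N(\Delta_n,\Psi^{-1})\}=
\begin{cases}O_P(\sqrt{p^2/n}),&0<\alpha<1,\\ O_P(\sqrt{p^3/n}),&\alpha>1.\end{cases}
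\]
The first rate also holds for $\alpha>1$ if there is one block, or if $\alpha\lambda_{\min}(H)-(\alpha-1)\max_j\|H_{jj}\|$ is bounded below by a positive constant.
\end{corollary}

\textit{Proof of Corollary~\ref{cor:rates}.} Insert the bounds of Lemma~\ref{lem:gauss} in Theorem~\ref{thm:bvm}. With one block, $S=H^{-1}$. Under the last condition, $\Psi_{jj}\preceq H_{jj}$ bounds $S^{-1}$ from below.

\begin{remark}
The limits in \citet{wang} and \citet{yan} are stated in terms of $V$ alone. They are reached through an auxiliary problem, called the VB bridge in the latter paper, in which $q(z)$ is optimized separately for each $\theta$. In our setting that interchange would replace $H=V+(1-\alpha)W$ by $V$, so it cannot be used. As $\alpha\downarrow0$, $H$ tends to the complete-data information $V+W$, in agreement with \citet{han}.
\end{remark}

\section{The critical dimensions}\label{sec:sharp}

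Neither example in this section has latent variables.

\subsection{The quadratic threshold}
Write $\theta=(\theta_1,\theta')\in\R\times\R^{p-1}$. Let $X$ be normal with mean $(\theta_1+\|\theta'\|^2,\theta')$ and identity covariance. Take $\theta_0=0$ and the uniform prior on $[-1,1]\times B(0,1)$. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:square}
This model satisfies (C1)--(C4). Suppose that $p=o(n)$, and that either $\alpha<1$ or there is one block. Then
\[
\TV\{\tilde q^*,N(\Delta_n,\Psi^{-1})\}=2\Phi(p/\sqrt n)-1+o_P(1).
\]
\end{proposition}

Here the failure at $p^2\asymp n$ is a displacement of the center, shared by the exact posterior. The next failure concerns the shape, and belongs to the variational approximation alone.

\subsection{The cubic threshold}
Fix $\alpha>1$ and $0<\lambda<1-1/\alpha$, and define $v,\sigma^2$ by \eqref{eq:v}. Let $p=2m+1$ and $\theta=(u_1,u_2,\theta_p)\in\R^m\times\R^m\times\R$. Put $t_k=m^{-1/2}\mathbf1^\top u_k$, and let $u_k^\perp$ be the projection of $u_k$ onto $\mathbf1^\perp$. Introduce the linear coordinates
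\[
\eta_0=\sqrt{\lambda/2}\,(t_1+t_2),\quad\eta_1=\sqrt{\lambda/2}\,(t_1-t_2),\quad\eta_2=\theta_p-t_1-t_2,\quad\eta_3=(u_1^\perp,u_2^\perp),
\]
where $\eta_3$ is identified isometrically with a vector in $\R^{2m-2}$. An observation has two independent parts. The first is normal with mean $(\eta_1,\eta_2,\eta_3)$ and identity covariance. The second is a binary variable $Y$ with
\[
\Pr(Y=2)=\tfrac15e^{2\eta_0-k(\eta_0)},\qquad\Pr(Y=-\tfrac12)=\tfrac45e^{-\eta_0/2-k(\eta_0)},
\]
where $k$ is the log-normalizer. Note that $k'(0)=0$, $k''(0)=1$ and $k'''(0)=3/2$. Take $\theta_0=0$ and the uniform prior on
\[
\Theta=\{\theta:|\eta_0|\le\delta,\ |\eta_1|\le1,\ |\eta_2|\le1,\ \|\eta_3\|\le1\}.
\]
This is a natural exponential family with a log-concave posterior. Let $\hat\theta$ be its maximum likelihood estimator.

Let $\Pi$ be the set of laws of $(\tau_1,\tau_2)$ with both marginals equal to $N(0,\sigma^2)$. For $\mu\in\Pi$, let $\mu_+$ be the law of $\tau_1+\tau_2$, and put
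\[
\mathcal E(\mu)=\Ent(\mu)+(\alpha-1)\Ent(\mu_+),\qquad\mathcal M(\mu)=\int(\tau_1+\tau_2)^3d\mu .
\]
The entropy of a law without a density is $-\infty$.

\begin{theorem}\label{thm:cubic}
Let $\delta>0$ be sufficiently small, depending only on $\alpha$ and $\lambda$. The model satisfies (C1)--(C4) with $L$ independent of $m$. Suppose that $m\to\infty$, $m/n\to0$, and
\[
g_n:=\frac\alpha4\Big(\frac\lambda2\Big)^{3/2}\sqrt{\frac{m^3}n}\longrightarrow g\in[0,\infty].
\]
Let $\mathcal L_n$ be the law of $\sqrt{n/m}\,(\theta_p-\hat\theta_p)$ under the fully factorized VB posterior $q^*$.
\begin{itemize}
\item[(1)] The exact posterior of $\sqrt n\,\theta$ is within $o_P(1)$ of $N(\Delta_n,V^{-1})$ in total variation.
\item[(2)] If $g<\infty$, then $\mathcal E-g\mathcal M$ has a unique maximizer $\mu_g$ on $\Pi$, and $\mathcal L_n\to(\mu_g)_+$ weakly in probability. If $g=\infty$, the Prokhorov distance from $\mathcal L_n$ to $\{\mu_+:\mu\text{ minimizes }\mathcal M\text{ on }\Pi\}$ tends to zero in probability.
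\item[(3)] If $g=0$, the limit is $N\{0,4\alpha\sigma^2/(\alpha+1)\}$. If $g\in(0,\infty]$, every limit law in (2) has mean zero and a negative third moment. In that case there is $c>0$, depending on $\alpha$, $\lambda$ and $g$, such that
\[
\Pr\Big[\inf_{a,\Sigma}\TV\{q^*,N(a,\Sigma)\}\ge c\Big]\longrightarrow1 .
\]
\end{itemize}
\end{theorem}

\textit{Proof sketch of Theorem~\ref{thm:cubic}.} Under the tilted law $\nu^*$, each of the two groups of coordinates condenses as in Remark~\ref{rem:cond}. The factors in a group determine the marginal law of its rescaled average $\tau_k$, and any deviation has a cost of order $m$. These $2m$ factors carry no information about the coupling of $\tau_1$ and $\tau_2$. The coupling is therefore selected by entropy terms of order one and a cubic term of order $g_n$. The last factor of $q^*$ records the law of $\tau_1+\tau_2$.

\begin{remark}
Apart from the term $\Ent(\mu_+)$, the limit problem is a Schr\"odinger problem \citep{leonard} with cost $(\tau_1+\tau_2)^3$, and at $g=\infty$ it becomes ordinary optimal transport. For every $g$, the VB marginal of $\theta_p$ has scale $\sqrt{p/n}$, whereas the exact marginal has scale $1/\sqrt n$. In the range $n^{1/3}\ll p\ll n^{1/2}$, the same model has an asymptotically normal VB posterior at each fixed order below one, by Corollary~\ref{cor:rates}, and a non-normal one at order $\alpha$.
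\end{remark}

\section{An application to multivariate Gaussian mixture models}\label{sec:gmm}

We return to the example of \citet{yan}. Let $z_i$ be uniform on $\{1,\ldots,K_0\}$ and $x_i\mid z_i\sim N(\mu_{z_i},I_D)$, so that $p=K_0D$. To identify the labels, order the first coordinates of the means:
\[
\Theta=\{\mu:\max_k\|\mu_k\|\le B_0,\ \mu_{11}\le\cdots\le\mu_{K_01}\}.
\]
The prior is $N(0,\sigma_0^2I_p)$ restricted to $\Theta$.

\begin{proposition}\label{prop:gmm}
Fix $K_0,B_0,\sigma_0,c_0>0$ and $0<\alpha<1$. Suppose that the true means satisfy $\|\mu_k^0\|\le B_0-c_0$ and $\mu^0_{k+1,1}-\mu^0_{k1}\ge c_0$. Then (C1)--(C4) hold with $L$ independent of $D$, and $H=\alpha V+(1-\alpha)I_p/K_0$. Consequently,
\[
\TV\{\tilde q^*,N(\Delta_n,\Psi^{-1})\}=O_P(D/\sqrt n).
\]
\end{proposition}

The separation $c_0$ may be arbitrarily small, so the components are allowed to overlap heavily.

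\section{Conclusion}\label{sec:end}

Over the class of models satisfying (C1)--(C4) for some fixed $L$, the fully factorized variational Bernstein--von Mises theorem has critical dimension $n^{1/2}$ for each $\alpha<1$ and $n^{1/3}$ for each $\alpha>1$. The smaller threshold is caused by condensation in the tilted distribution. It concerns the exact minimizer, and so cannot be removed by better optimization. A mass-covering divergence can thus produce a non-normal and greatly over-dispersed approximation to a posterior that is itself nearly normal.

Several questions remain. First, our thresholds are worst-case statements, and it would be useful to characterize the individual models that attain the cubic one. Second, for $\alpha<1$, normality with a freely chosen center and variance may persist beyond $p^2=o(n)$. Third, (C2) is uniform in the latent variable, and a moment version would cover more random effects models.

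\appendix

\section{Proof of Lemma~\ref{lem:dual}}
In this proof, $l$ indexes all factors, global and local. Let $I(q)=\int P^\alpha\prod_lq_l^{1-\alpha}$. By (C1)--(C2), it is finite when $q(\theta)$ is uniform on a cube containing $\Theta$ and $q_i=f(\cdot\mid x_i,\theta_0)$. The function $(y_l)\mapsto\prod_ly_l^{1-\alpha}$ is the exponential of a convex function, so $I$ is convex in the tuple of factors.

By the theorem of \citet{komlos}, an $L^1$-bounded sequence has a subsequence all of whose further subsequences have almost everywhere convergent Ces\`aro means. Apply this to each factor of a minimizing sequence. The means still form a minimizing sequence. By Fatou's lemma, their limits have mass at most one and give a value at most $\inf I$. Normalizing cannot increase $I$, so a minimizer $q^*$ exists.

With the other factors fixed, $I=\int Tq_l^{1-\alpha}$ for some $T\ge0$. By H\"older's inequality, this is minimized only by $q_l\propto T^{1/\alpha}$. Hence $\nu_l^*\propto T(q_l^*)^{1-\alpha}\propto q_l^*$. Jensen's inequality under $\nu^*$ now gives
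\[
\log I(q)-\log I(q^*)\ge(\alpha-1)\sum_l\KL(q_l^*\|q_l),
\]
which proves uniqueness.

Without latent variables, entropies of densities on $\Theta$ and of their marginals are bounded above, and $\log P$ is bounded. If $F(\nu)>-\infty$, Jensen's inequality gives
\[
\log I(q^*)\ge\E_\nu\log\frac{P^\alpha(q^*)^{1-\alpha}}\nu=F(\nu)+(\alpha-1)\sum_j\KL(\nu_j\|q^*_{(j)}).
\]
For $\nu=\nu^*$ the ratio is constant and the marginals agree, so $F(\nu^*)=\log I(q^*)$.

\section{Proof of Lemma~\ref{lem:lan}}
Write $\ell=\log f(x,z\mid\theta)$ and $N(u)=N(x,u)$. For a probability density $t$ on the support of $f(x,\cdot\mid\theta)$, define
\[
\psi(\theta;t)=\log\int t(z)\{f(x,z\mid\theta)/f(x,z\mid\eta)\}^\beta dz,
\]
and let $t^\theta$ be the normalized integrand. With moments taken under $t^\theta$,
\begin{equation}\label{eq:cum}
\begin{gathered}
\partial_u\psi=\beta\E\partial_u\ell,\qquad\partial_u^2\psi=\beta\E\partial_u^2\ell+\beta^2\Var(\partial_u\ell),\\
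\partial_u^3\psi=\beta\E\partial_u^3\ell+3\beta^2\operatorname{Cov}(\partial_u^2\ell,\partial_u\ell)+\beta^3\E(\partial_u\ell-\E\partial_u\ell)^3 .
\end{gathered}
\end{equation}
Hence $|\partial_u^km_\beta|\le CN(u)^k$ for $k\le3$. By polarization, the corresponding bounds hold for mixed derivatives of $\ell$ and $m_\beta$. Directly from (C2),
\begin{equation}\label{eq:mlip}
|m_\beta(x;\theta,\eta)-m_\beta(x;\theta',\eta')|\le CN(\theta-\theta')+CN(\eta-\eta').
\end{equation}
At $\theta=\eta$, the gradient of $m_\beta$ is $\nabla\log f(x\mid\eta)$, and its negative Hessian is
\[
A_\beta(x;\eta)=-\E_\eta(\nabla^2\ell\mid x)-\beta\Var_\eta(\nabla\ell\mid x)
=-\nabla^2\log f(x\mid\eta)+(1-\beta)\Var_\eta(\nabla\ell\mid x).
\]
Differentiating the first expression in $\eta$ gives
\begin{equation}\label{eq:Alip}
|u^\top\{A_\beta(x;\eta)-A_\beta(x;\eta')\}u|\le CN(u)^2N(\eta-\eta').
\end{equation}
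Let $U_\beta(\theta)=\E m_\beta(X;\theta,\theta_0)$. The left sides of (C3) and (C4) are $-U_1$ and $-U_\alpha$. So $U_\beta(\theta)\le-\|\theta-\theta_0\|^2/L$, the score has mean zero, and $H_\beta=-\nabla^2U_\beta(\theta_0)\succeq(2/L)I$. The upper bound on $H_\beta$ follows from (C2).

\textit{Step 1.} We prove \eqref{eq:four}. Fix a unit vector $u$. Put $N_i=N(x_i,u)$, $Y_i=N_i^41\{N_i^2\le\sqrt n\}$ and $\omega=1/(2L^2\sqrt n)$. Then
\[
\E e^{\omega Y_i}\le1+\omega\E N_i^4e^{N_i^2/(2L^2)}\le e^{C\omega}.
\]
Therefore $\sum_iN_i^4\le(C+1)n$ outside an event of probability $e^{-\omega n}+2ne^{-\sqrt n/L^2}$. The map $u\mapsto\{\sum_iN(x_i,u)^4\}^{1/4}$ is a seminorm, so its maximum on the sphere is at most twice its maximum on a $1/2$-net of size at most $5^p$. Since $p+y\le c\sqrt n$, a union bound proves \eqref{eq:four}. By H\"older's inequality, the analogous bounds hold for powers $1,2,3$.

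\textit{Step 2.} We prove \eqref{eq:lip}. Let $\hat A_\beta(\eta)=n^{-1}\sum_iA_\beta(x_i;\eta)$. Linear forms of the score are sub-Gaussian, and quadratic forms of $A_\beta$ are sub-exponential. Bernstein's inequality on a $1/4$-net gives, with probability at least $1-Ce^{-y}$,
\[
\|\Delta_n\|\le C\sqrt s,\qquad\|\hat A_\beta(\theta_0)-H_\beta\|\le C\sqrt{s/n}.
\]
In particular, $\|\bar\theta-\theta_0\|\le1/(2L)$. By \eqref{eq:four} and \eqref{eq:Alip}, the second bound extends to the segment from $\theta_0$ to $\bar\theta$. Hence
\[
\frac1{\sqrt n}\sum_i\nabla\log f(x_i\mid\bar\theta)=\int_0^1\{V-\hat A_1(\theta_0+t\Delta_n/\sqrt n)\}\Delta_n\,dt
\]
has norm at most $Cs/\sqrt n$. This vector is the gradient in $h$ of $\sum_im_\beta(x_i;\theta,\bar\theta)$ at zero. By the third derivative bound, the Hessian of that sum at $h$ differs from $-H_\beta$ by at most $C(\sqrt s+\|h\|)/\sqrt n$. The prior term is $Lp/\sqrt n$-Lipschitz in $h$. This proves \eqref{eq:lip}.

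\textit{Step 3.} For a small constant $\delta_0$, \eqref{eq:lip} implies \eqref{eq:tail} on $\|h\|\le\delta_0\sqrt n$. Fix a small constant $\omega>0$. By \eqref{eq:four} and \eqref{eq:mlip}, both $n^{-1}\sum_im_\beta(x_i;\theta,\theta_0)$ and $U_\beta(\theta)$ are $C$-Lipschitz. The summands are uniformly sub-Gaussian. A net argument shows that the two functions differ by at most $\omega$ on $\Theta$, outside an event of probability $2(C/\omega)^pe^{-cn\omega^2}\le Ce^{-y}$. Using \eqref{eq:mlip} again,
\[
G_\beta(h)/n\le-\|\theta-\theta_0\|^2/L+\omega+C\sqrt{s/n}.
\]
For $\|h\|>\delta_0\sqrt n$ we have $\|\theta-\theta_0\|\ge\|h\|/(2\sqrt n)$. Taking $\omega$ and $s/n$ small proves \eqref{eq:tail} there too.

\section{Proof of Lemma~\ref{lem:latent}}
For each $i$, the ratio $f(x_i,z\mid\theta)/f(x_i,z\mid\bar\theta)$ is bounded away from zero and infinity, uniformly in $z$ and $\theta$. This settles the case $d=\infty$.

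Otherwise let $d_i=|\alpha-1|D_\alpha(f_i\|q_i)$ and $t_i=e^{-\varsigma d_i}f_i^\alpha q_i^{1-\alpha}$, which is a probability density. Use $\psi_i$ for the function in \eqref{eq:cum} with $x=x_i$, $\beta=\alpha$ and $\eta=\bar\theta$. Then
\[
\int f(x_i,z\mid\theta)^\alpha q_i(z)^{1-\alpha}dz=f(x_i\mid\bar\theta)^\alpha\exp\{\varsigma d_i+\psi_i(\theta;t_i)\},
\]
and $\psi_i(\theta;f_i)=\alpha m_\alpha(x_i;\theta,\bar\theta)$. The formula for $J$ follows with
\[
b^\top h+\varphi(h)=\sum_i\{\psi_i(\theta;t_i)-\psi_i(\theta;f_i)\},
\]
where $b$ is the gradient of the right side at $h=0$. For $\alpha<1$, H\"older's inequality bounds the preceding integral by $f(x_i\mid\theta)^\alpha$, which gives \eqref{eq:constraint}.

If $\alpha<1$, then $d_i=\alpha\KL(t_i\|f_i)+(1-\alpha)\KL(t_i\|q_i)$. If $\alpha>1$, then $d_i=\KL(f_i\|t_i)+(\alpha-1)\KL(f_i\|q_i)$. In both cases Pinsker's inequality gives $\TV(t_i,f_i)\le C\sqrt{d_i}$.

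For $\|h\|\le n^{1/4}$, \eqref{eq:four} implies $N(x_i,h/\sqrt n)\le C$. The weights defining $t_i^\theta$ and $f_i^\theta$ then lie in $[e^{-C},e^C]$, so $\TV(t_i^\theta,f_i^\theta)\le C\sqrt{d_i}$. By \eqref{eq:cum}, the Cauchy--Schwarz inequality and \eqref{eq:four}, for $k=1,2$,
\[
\sum_i|\partial_u^k\psi_i(\theta;t_i)-\partial_u^k\psi_i(\theta;f_i)|\le C\sum_iN(x_i,u)^k\sqrt{d_i}\le C\sqrt{nd}\,\|u\|^k .
\]
Rescaling to $h$ and applying Taylor's formula gives the bounds on $b$ and $\varphi$.

\section{Proof of Lemma~\ref{lem:gauss}}
The solutions of \eqref{eq:psi} are the stationary points of
\[
\Psi\mapsto\log\det\{\alpha H+(1-\alpha)\Psi\}-(1-\alpha)\log\det\Psi
\]
among block diagonal matrices for which both arguments are positive definite. For $\alpha>1$, the domain is nonempty, bounded and convex, and the function is strictly concave and tends to $-\infty$ at the boundary. So there is exactly one solution. For $\alpha<1$, the function is at least $\sum_k[\log\{\alpha c+(1-\alpha)\psi_k\}-(1-\alpha)\log\psi_k]$, where the $\psi_k$ are the eigenvalues of $\Psi$. This diverges when an eigenvalue tends to zero or infinity, so a minimizer exists.

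For any solution, the Schur complement inequality gives
\[
\Psi_{jj}=(S_{jj})^{-1}\preceq(S^{-1})_{jj}=\alpha H_{jj}+(1-\alpha)\Psi_{jj},
\]
so $\Psi_{jj}\preceq H_{jj}$. Since $\tr(S\Psi)=p$, taking the trace of $SS^{-1}=I$ gives $\tr(HS)=p$. If $\alpha<1$, then $S\preceq(\alpha H)^{-1}$, which gives $\kappa\le C$ and $\Psi\succeq cI$.

For \eqref{eq:stab} we use Theorem 1 of \citet{chen}: if $\xi\sim N(0,S)$ and $S\preceq t\operatorname{diag}(S_{jj})$, then nonnegative functions $w_j$ satisfy
\[
\E\prod_jw_j(\xi_{(j)})\le\prod_j\{\E w_j(\xi_{(j)})^t\}^{1/t}.
\]
Choose a constant $\omega\in(0,\alpha)$ with $\alpha H\succeq\omega\Psi$. Then the hypothesis holds with $t=1/(1-\alpha+\omega)$. Put $k_0=(1-\alpha+\omega/2)/(1-\alpha)$ and $\beta=(1-\alpha)k_0t<1$. We obtain
\[
\E(q/\gamma)^{(1-\alpha)k_0}(\xi)\le\Big(\int q^\beta\gamma^{1-\beta}\Big)^{1/t}=\exp\{-(1-\beta)D_\beta(q\|\gamma)/t\}.
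\]
The inequality $D_\beta\ge2\beta\TV^2$ for $0<\beta<1$ \citep[Theorem 31]{erven} proves \eqref{eq:stab}.

Finally, for a solution $\Psi$ we have
\begin{equation}\label{eq:Z}
e^{-\alpha h^\top Hh/2}\gamma(h)^{1-\alpha}=Z\gamma_S(h),\qquad Z=\gamma(0)^{1-\alpha}/\gamma_S(0).
\end{equation}
For $\alpha<1$, \eqref{eq:stab} and \eqref{eq:Z} show that $\gamma$ is the unique maximizer of $\int e^{-\alpha h^\top Hh/2}q^{1-\alpha}$ over block products. So $\Psi$ is unique.

\section{Proof of Lemma~\ref{lem:exp}}
Put $h=a+\xi$. Since $\tr S\le Cp$, we have $\E\|h\|^l\le Cs_a^{l/2}$ for $l\le8$. Let $\tilde R$ be $R$ composed with the projection onto $B(0,r)$. By \eqref{eq:lip},
\[
|\E R(h)-\bar R|\le C\frac{\|a\|s_a}{\sqrt n},\qquad
\E|\tilde R(h)-R(h)|\le C\frac{\E(s+\|h\|^2)\|h\|^2}{r\sqrt n}\le\frac C{c_1}\frac{\kappa s_a^2}n .
\]
The Maurey--Pisier inequality \citep[Theorem 2.2]{pisier} states that a Lipschitz function $w$ of a standard normal vector satisfies $\E e^{w-\E w}\le\E\exp(\pi^2\|\nabla w\|^2/8)$. Thus
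\[
\E e^{k\{\tilde R(h)-\E\tilde R(h)\}}\le\E e^Y,\qquad Y=\frac{C\kappa}n\{s^2+\min(\|h\|,r)^4\},
\]
where $C$ does not depend on $c_1$. Let $\zeta=(\|h\|-\E\|h\|)_+$. Gaussian concentration gives $\Pr(\zeta>t)\le e^{-t^2/(2\kappa)}$. Moreover,
\[
Y\le C\kappa s_a^2/n+C\kappa r^2\zeta^2/n\le C+Cc_1^2\zeta^2/\kappa .
\]
Hence $\E e^{2Y}\le C$ for small $c_1$. Also $\E Y^2\le C(\kappa s_a^2/n)^2$. Therefore $\E e^Y\le1+\E Ye^Y\le1+C\kappa s_a^2/n$. Since $R=\tilde R$ on $B(0,r)$, the lemma follows.

\section{Proof of Theorem~\ref{thm:bvm}}
Let $\epsilon^2=\kappa s^2/n$. We may assume that $\epsilon$ is below a small constant, to be fixed last, since otherwise the claim is trivial. Then $n$ is large and Lemma~\ref{lem:lan} applies. We work on its event and consider only $q$ with $d<\infty$. Let $T=\TV\{q(h),\gamma\}$, which is the distance to be bounded. With $Z$ as in \eqref{eq:Z}, put $\Lambda=\log Z+\bar R$. Note that
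\begin{equation}\label{eq:Rbar}
|\bar R|\le Cs^{3/2}/\sqrt n=C\epsilon\sqrt{s/\kappa}.
\end{equation}

\textit{Step 1. A lower bound on $J$.} Let $\nu$ be $\gamma_S$ conditioned on $\|h\|\le n^{1/4}$, a ball contained in $\Theta_n$. Let $\chi$ be the probability removed. We have $\E\|\xi\|\le n^{1/4}/2$ and $\kappa^3\le C\kappa s^2\le Cn$. By Gaussian concentration, $\chi\le\exp(-cn^{1/6})$. It follows that
\[
|\E_\nu R-\bar R|\le C\epsilon^2,\qquad\sum_j\KL(\nu_j\|\gamma_j)\le-p\log(1-\chi)\le C\epsilon^2,
\]
because $\gamma_S$ and $\gamma$ have the same block marginals $\gamma_j$. Also $\E_\nu h=0$ and $\E_\nu|\varphi|\le C\epsilon\sqrt d$. By \eqref{eq:Z} and Jensen's inequality under $\nu$,
\begin{equation}\label{eq:jensen}
\log J(q)\ge\Lambda+\varsigma d-C\epsilon\sqrt d-C\epsilon^2+(\alpha-1)\E_\nu\log(\gamma/q).
\end{equation}
For $\alpha<1$, taking $q(h)=\gamma$ and $q_i=f_i$ gives
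\begin{equation}\label{eq:sup}
\sup_q\log J(q)\ge\Lambda-C\epsilon^2 .
\end{equation}
For $\alpha>1$, use $\E_\nu\log(\gamma/q)=\sum_j\{\KL(\nu_j\|q_{(j)})-\KL(\nu_j\|\gamma_j)\}$, with the factors expressed in $h$. Pinsker's inequality and the triangle inequality through $\prod_j\nu_j$ give $T^2\le\sum_j\{\KL(\nu_j\|q_{(j)})+\KL(\nu_j\|\gamma_j)\}$. Thus
\begin{equation}\label{eq:lower}
\log J(q)\ge\Lambda+(\alpha-1)T^2-C\epsilon^2 .
\end{equation}

\textit{Step 2. The case $\alpha<1$.} By \eqref{eq:sup}, it suffices to prove that every $q$ satisfies
\begin{equation}\label{eq:goal}
\log J(q)\le\Lambda-cT^2+C\epsilon^2 .
\end{equation}
Here $\kappa\le C$ and $\Lambda\ge-Cs$, by Lemma~\ref{lem:gauss} and \eqref{eq:Rbar}. H\"older's inequality gives $\int e^{-c\|h\|^2}q^{1-\alpha}\le e^{Cp}$. Let $c_2$ be a small constant.

Suppose first that $d>c_2\sqrt n$. For a sufficiently small $c_3$, we have $|b^\top h+\varphi(h)|\le C\sqrt d\,\|h\|\le d/2$ on $\|h\|\le c_3n^{1/4}$. Use this bound inside that ball and \eqref{eq:constraint} outside it. By \eqref{eq:tail}, the exponent in $J$ is everywhere at most $\alpha-c\sqrt n-c\|h\|^2$. Hence $\log J(q)\le Cp-c\sqrt n\le\Lambda-1$, and \eqref{eq:goal} holds.

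Now suppose that $d\le c_2\sqrt n$. In the same way, the region $\|h\|>n^{1/4}$ contributes at most $e^{\Lambda-c\sqrt n}$ to $J$. Put $a=H^{-1}b/\alpha$, so that $\|a\|\le C\sqrt d$, and let
\[
E=\epsilon^2+\epsilon\sqrt d+dn^{-1/4}.
\]
Since $V\succeq cI$, there is a constant $\vartheta\in[1/2,1)$ with $H-V\preceq\vartheta H$. If $c_2$ is small, then $\|a/\vartheta\|\le n^{1/4}$ and $\kappa s_a^2\le n$. Evaluating \eqref{eq:constraint} at $h=a/\vartheta$ and using \eqref{eq:lip}, we get
\[
\frac\alpha\vartheta a^\top Ha-\frac\alpha{2\vartheta^2}a^\top(H-V)a\le d+CE,
\qquad\text{so}\qquad\frac\alpha2a^\top Ha\le\vartheta d+CE .
\]
Let $q^a=q(\cdot+a)$, which is again a block product. Completing the square and using \eqref{eq:Z}, the contribution of $\|h\|\le n^{1/4}$ to $J$ equals
\[
Ze^{-d+\alpha a^\top Ha/2}\;\E\Big[(q^a/\gamma)^{1-\alpha}(\xi)\;e^{R(a+\xi)}\;e^{\varphi(a+\xi)}\;1\{\|a+\xi\|\le n^{1/4}\}\Big].
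\]
Apply H\"older's inequality with exponents $k_0,k,k$, where $1/k_0+2/k=1$, keeping the indicator in the last two factors. The first norm is at most $\exp\{-c\TV(q^a,\gamma)^2\}$ by \eqref{eq:stab}. The second is at most $e^{\bar R+CE}$ by Lemma~\ref{lem:exp}, since $n^{1/4}\le r$. As $\sqrt{d/n}$ is small, the moment generating function of a Gaussian quadratic form bounds the third by $\exp\{C\sqrt{d/n}\,(p+\|a\|^2)\}\le e^{CE}$. The logarithm of the contribution is therefore at most
\[
\Lambda-(1-\vartheta)d-c\TV(q^a,\gamma)^2+CE\le\Lambda-cd-c\TV(q^a,\gamma)^2+C\epsilon^2 .
\]
Finally, $T\le\TV(q^a,\gamma)+C\|a\|$, $T\le1$ and $e^{-c\sqrt n}\le C\epsilon^2$. This proves \eqref{eq:goal}.

\textit{Step 3. The case $\alpha>1$.} By \eqref{eq:lower}, it suffices to find $q^\circ\in\mathcal Q$ with $\log J(q^\circ)\le\Lambda+C\epsilon^2$. Take $q_i^\circ=f_i$, so that $d$, $b$ and $\varphi$ vanish. Let $r$ be given by Lemma~\ref{lem:exp} with $k=1$. Since $\kappa\le Cs$,
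\begin{equation}\label{eq:r}
r^2\ge cs/\epsilon^2,\qquad r^2/\kappa=c_1^2(s/\kappa)^2/\epsilon^2 .
\end{equation}
Write \eqref{eq:tail} as $G_\alpha\le1-c_4\|h\|^2$, and define $c_5$ by $(\alpha-1)c_5^2=\alpha c_4$. For a large constant $M$, put
\[
\omega=M\sqrt{p/n},\qquad t_0^2=c_5^2r^2/(2p).
\]
We may assume $\omega\le1$. Define the concave function $w$ on $[0,\infty)$ by $w(0)=0$ and
\[
w'(t)=\frac12\quad(t\le t_0^2),\qquad w'(t)=\frac1{2(1+\omega\sqrt t)}\quad(t>t_0^2).
\]
With $\zeta=\Psi^{1/2}h$, let $q^\circ(h)\propto e^{-\Omega(h)}$, where $\Omega(h)=\sum_{l=1}^pw(\zeta_l^2)$. This is a block product density. Put $\Upsilon(h)=\|\zeta\|^2/2-\Omega(h)\ge0$.

For real $x$, we have $w(x^2)\ge x^2/\{2(1+|x|)\}$ and
\[
0\le x^2/2-w(x^2)\le\omega|x|^31\{|x|>t_0\}\le\omega x^4/t_0 .
\]
Hence $\int e^{-w(x^2)}dx\le\sqrt{2\pi}+C\omega/t_0$. Since $p\omega/t_0\le C\kappa p^2/n$, this gives $q^\circ\ge\gamma\exp(\Upsilon-C\epsilon^2)$. Therefore
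\begin{equation}\label{eq:trial}
J(q^\circ)\le Ze^{C\epsilon^2}\int_{\Theta_n}\gamma_S\,e^{R-(\alpha-1)\Upsilon}dh .
\end{equation}
By Lemma~\ref{lem:exp}, the ball $\|h\|\le r$ contributes at most $e^{\bar R+C\epsilon^2}$ to the integral. We claim that every $h\in\Theta_n$ with $\|h\|>r$ satisfies at least one of
\[
\text{(A)}\quad R(h)\le(\alpha-1)\Upsilon(h),\qquad\qquad\text{(B)}\quad\Omega(h)\le c_5^2\|h\|^2/2 .
\]
If $\|\zeta\|\le c_5\|h\|$, then (B) holds. Otherwise $t=\|\zeta\|^2/p>2t_0^2$. By concavity, $\Omega(h)\le pw(t)$. Integrating $1/2-w'$ over $[t/2,t]$ gives
\[
\Upsilon(h)\ge\frac{\|\zeta\|^2}8\min\Big(1,\frac{M\|\zeta\|}{\sqrt{2n}}\Big)\ge\frac{c_5^2\|h\|^2}8\min\Big(1,\frac{Mc_5\|h\|}{\sqrt{2n}}\Big).
\]
By \eqref{eq:lip} and \eqref{eq:r}, $R(h)\le C_1\|h\|^3/\sqrt n$, with $C_1$ independent of $M$. Put $\delta_1=(\alpha-1)c_5^2/(8C_1)$. For large $M$, (A) holds whenever $\|h\|\le\delta_1\sqrt n$. If $\|h\|>\delta_1\sqrt n$, use $w(t)\le t_0^2/2+\sqrt t/\omega$ and $\|\zeta\|\le C\|h\|$ to get
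\[
\Omega(h)\le\frac{c_5^2r^2}4+\frac{\sqrt n\,\|\zeta\|}M\le\Big(\frac{c_5^2}4+\frac C{\delta_1M}\Big)\|h\|^2 .
\]
This gives (B) for large $M$, and proves the claim.

The points outside the ball that satisfy (A) contribute at most $\Pr(\|\xi\|>r)\le e^{-r^2/(8\kappa)}$. At those satisfying (B), the integrand in \eqref{eq:trial} equals
\[
\gamma_S(0)\exp\{\alpha G_\alpha+(\alpha-1)\Omega\}\le e^{Cp-\alpha c_4\|h\|^2/2},
\]
so they contribute at most $e^{Cp-cr^2}$. By \eqref{eq:Rbar}, \eqref{eq:r} and $s/\kappa\ge c$, both contributions are at most $C\epsilon^2e^{\bar R}$ for small $\epsilon$. Thus $\log J(q^\circ)\le\Lambda+C\epsilon^2$, which completes the proof.

\section{Proof of Proposition~\ref{prop:square}}
Condition (C1) is clear. Writing $x=(x^{(1)},x')$ and $u=(u^{(1)},u')$, condition (C2) holds with $N(x,u)=C\{(1+|x^{(1)}|)\|u\|+|x'^\top u'|\}$. The mean vector has norm at least $\|\theta\|/3$ on $\Theta$, which gives (C3) and (C4). Here $V=\Psi=I$ and $\Delta_n=\sqrt n\,\bar x$.

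The map from $\theta$ to the mean has Jacobian one. So the posterior is the law of
\[
\theta'=\bar x'+\zeta'/\sqrt n,\qquad\theta_1=\bar x^{(1)}-\|\theta'\|^2+\zeta_1/\sqrt n,\qquad\zeta\sim N(0,I),
\]
conditioned on $\theta\in\Theta$, an event of probability $1-o_P(1)$. Before conditioning, and jointly over the data and $\zeta$, the variable $\sqrt n\|\theta'\|^2$ has the law of $2\chi^2_{p-1}/\sqrt n$. It therefore equals $2p/\sqrt n+o_P(1)$. Comparing the conditional laws of $\theta_1$ given $\theta'$, the posterior of $\sqrt n\,\theta$ is within $o_P(1)$ of the product law $N(\Delta_n-2pe_1/\sqrt n,I)$ in total variation.

For $\alpha<1$, $\int P^\alpha q^{1-\alpha}\ge1-\TV(P,q)$. Thus $D_\alpha(P\|q^*)=o_P(1)$, and $D_\alpha\ge2\alpha\TV^2$ gives $\TV(P,q^*)=o_P(1)$. For $\alpha>1$ and one block, $q^*=P$. The distance between the two normal laws is $2\Phi(p/\sqrt n)-1$.

\section{Proof of Theorem~\ref{thm:cubic}}
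Take $\delta\le1$. The singular values of the map $\theta\mapsto\eta$ are bounded above and below in terms of $\lambda$. Conditions (C1)--(C4) follow, with $N(x,u)=C(\|u\|+|x^\top\eta(u)|)$, where $x$ is the full observation. In the coordinates $\eta$, the posterior is the product of a regular one-dimensional posterior for $\eta_0$ and truncated normal laws. The truncations remove mass $o_P(1)$ because $m=o(n)$. The classical Bernstein--von Mises theorem for $\eta_0$ proves (1).

Let $\rho_n=\sqrt{m/n}$, so that $g_n$ is a constant multiple of $m\rho_n$. We have $\hat\eta_0/\rho_n\to0$ and $\|\hat\eta\|\to0$ in probability. It is therefore enough to prove (2) along any deterministic sequence of data with these two properties.

\textit{Step 1. The dual functional.} In this proof, $h=\sqrt n(\theta-\hat\theta)$. Let $\tau_1,\tau_2$ be the averages of the coordinates of $h$ in the two groups, and $\tau_+=\tau_1+\tau_2$. Let $\omega$ collect the deviations from these averages, so that $h_j=\tau_k+\omega_j$ for $j$ in group $k$. Put $e=h_p-\sqrt m\,\tau_+$. In the linear coordinates $(\tau,\omega,e)$, the posterior is supported on a product set $A_n\times B_n$, with
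\[
A_n\supset\{\|\tau\|\le c\delta/\rho_n\},\qquad B_n\supset\{\|\omega\|\le\sqrt n/2,\ |e|\le\sqrt n/2\}.
\]
On this set,
\[
\alpha\log P=\text{const}-\frac\alpha2\big(\|\omega\|^2+e^2+\lambda m\|\tau\|^2\big)-k_n(\tau_+),
\]
where, with $x=\rho_nt\sqrt{\lambda/2}$,
\[
k_n(t)=\alpha n\{k(\hat\eta_0+x)-k(\hat\eta_0)-k'(\hat\eta_0)x-x^2/2\}.
\]
Since $k''(\hat\eta_0)=1+o(\rho_n)$, Taylor's formula shows that $k_n(t)/g_n\to t^3$ locally uniformly. For large $n$, we also have on the support
\begin{equation}\label{eq:kn}
|k_n(\tau_+)|\le C_1m\rho_n(\tau_+^2+|\tau_+|^3),\qquad|\tau_+|\le C_1\delta/\rho_n,
\end{equation}
with $C_1$ independent of $\delta$.

Let $\gamma'=N(0,v+\sigma^2)$. Let $\Gamma$ be the law under which $\omega\sim N(0,vI)$ on its $(2m-2)$-dimensional space and, independently, $e\sim N(0,1/\alpha)$. By \eqref{eq:v}, for $j\le2m$,
\[
(\alpha-1)\Ent(\nu_j)=\text{const}+\frac{\alpha\lambda}2\E_\nu h_j^2-(\alpha-1)\KL(\nu_j\|\gamma').
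\]
Now $\sum_{j\le2m}h_j^2=\|\omega\|^2+m\|\tau\|^2$. So the terms in $m\|\tau\|^2$ cancel from the functional $F$ of Lemma~\ref{lem:dual}, and the coefficient of $\|\omega\|^2$ becomes $-1/(2v)$. By the chain rule for entropy, $F$ equals a constant plus
\begin{gather*}
F_n(\nu)=\Ent(\tau)+(\alpha-1)\Ent(\tau_++e/\sqrt m)-\E_\nu k_n(\tau_+)-\mathcal D(\nu),\\
\mathcal D(\nu)=\KL(\nu\|\nu_\tau\otimes\Gamma)+(\alpha-1)\sum_{j\le2m}\KL(\nu_j\|\gamma').
\end{gather*}
Here $\nu_\tau$ is the law of $\tau$, and the entropies are computed under $\nu$. By Lemma~\ref{lem:dual}, $\nu^*$ maximizes $F_n$, and $\mathcal L_n$ is the law of $\tau_++e/\sqrt m$ under $\nu^*$.

\textit{Step 2. A lower bound.} We show that each $\mu'\in\Pi$ with finite $\mathcal E(\mu')$ satisfies
\begin{equation}\label{eq:recovery}
F_n(\nu^*)\ge\mathcal E(\mu')-g_n\mathcal M(\mu')-o(1+g_n).
\end{equation}
Let $\nu$ be $\mu'\otimes\Gamma$ conditioned on $A_n\times B_n$. The removed probability satisfies $\chi\le Ce^{-c/\rho_n^2}\le C\rho_n^2$, so $m\chi=o(g_n)$. Under $\nu$, $\tau$ is independent of $(\omega,e)$, and $\KL(\nu\|\nu_\tau\otimes\Gamma)\le-\log(1-\chi)$.

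Before conditioning, each $h_j$ with $j\le2m$ has law $\gamma''=N(0,\sigma^2+v-v/m)$. Thus $\nu_j\le\gamma''/(1-\chi)$. Since $|\log(\gamma''/\gamma')(x)|\le C(1+x^2)/m$ and $\KL(\gamma''\|\gamma')\le C/m^2$,
\[
\KL(\nu_j\|\gamma')\le C\chi+C/m^2+C\sqrt\chi/m .
\]
Hence $\mathcal D(\nu)=o(1+g_n)$. Also $\nu_\tau\le\mu'/(1-\chi)$, so
\[
\Ent(\tau)\ge\log(1-\chi)-\E_\nu\log\mu'(\tau)\longrightarrow\Ent(\mu')
\]
by dominated convergence. The same argument applies to $\tau_+$, and adding the independent variable $e/\sqrt m$ cannot decrease entropy. Finally, $\E_\nu k_n(\tau_+)/g_n\to\mathcal M(\mu')$ by \eqref{eq:kn} and dominated convergence. This proves \eqref{eq:recovery}. In particular, $F_n(\nu^*)\ge-C(1+g_n)$.

\textit{Step 3. Control of the tails.} Expectations are now under $\nu^*$, and $\mathcal D=\mathcal D(\nu^*)$. We use the entropy inequality $\int\phi\,d\nu\le\KL(\nu\|\gamma)+\log\int e^\phi d\gamma$. Applied to small multiples of $h_j^2$ and $e^2$, it gives
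\begin{equation}\label{eq:second}
\E\|\tau\|^2\le\frac1m\sum_{j\le2m}\E h_j^2\le C+C\mathcal D/m,\qquad\E e^2\le C+C\mathcal D .
\end{equation}
Normal laws maximize entropy for a given second moment. So the two entropy terms of $F_n(\nu^*)$ are at most $C+C\mathcal D/m$.

For $A\ge1$, define
\[
\phi(x)=\frac{C_2\rho_n(|x|-A)_+^3}{1+\rho_n(|x|-A)_+/\delta}.
\]
This is convex, because $t^3/(1+at)$ is convex and increasing on $t\ge0$ for $a>0$. By \eqref{eq:kn}, we can choose $C_2$, independent of $\delta$ and $A$, so that on the support
\[
|k_n(\tau_+)|\,1\{|\tau_+|>4A\}\le(\alpha-1)m\,\phi(\tau_+/2)\le\frac{\alpha-1}2\sum_{j\le2m}\phi(h_j).
\]
The last inequality holds because $\tau_+/2$ is the average of $h_1,\ldots,h_{2m}$. Now fix $\delta$ so that $C_2\delta\le1/\{4(v+\sigma^2)\}$. Since $\phi(x)\le C_2\min\{\delta x^2,\rho_nx^4/A\}$, we have $\log\int e^\phi d\gamma'\le\int\phi e^\phi d\gamma'\le C\rho_n/A$. The entropy inequality yields
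\begin{equation}\label{eq:ui}
\E|k_n(\tau_+)|\,1\{|\tau_+|>4A\}\le\mathcal D/2+Cg_n/A .
\end{equation}
Taking $A=1$ gives $F_n(\nu^*)\le C(1+g_n)-\mathcal D/4$ for large $m$. Together with Step 2,
\[
\mathcal D\le C(1+g_n)=o(m).
\]
By \eqref{eq:second}, $\tau$ is bounded in $L^2$ and $e/\sqrt m\to0$ in $L^2$. Let $\mu$ be any subsequential weak limit of the law of $\tau$. Along that subsequence, $\mathcal L_n\to\mu_+$.

\textit{Step 4. The marginals of $\mu$.} Let $j$ be an independent uniform index in group $k$. By convexity of KL and $\mathcal D=o(m)$, the law of $h_j=\tau_k+\omega_j$ tends to $\gamma'$. The transport inequality of \citet{talagrand} bounds the squared quadratic Wasserstein distance to $N(0,vI)$ by $2v$ times the KL divergence. Apply it conditionally on $\tau$. We obtain $\omega'\sim N(0,vI)$ on the space of $\omega$, independent of $\tau$, with $\E\|\omega-\omega'\|^2\le2v\mathcal D$. Hence $\E(\omega_j-\omega_j')^2\to0$, and $\omega_j'\sim N(0,v-v/m)$ is independent of $\tau$.

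The $k$-th marginal of $\mu$, convolved with $N(0,v)$, is therefore $N(0,v+\sigma^2)$. Dividing characteristic functions shows that $\mu\in\Pi$.

\textit{Step 5. Optimality of $\mu$.} By \eqref{eq:ui},
\[
-\E k_n(\tau_+)-\mathcal D\le-\E k_n(\tau_+)1\{|\tau_+|\le4A\}+Cg_n/A .
\]
Divide by $g_n$, let $n\to\infty$, and then let $A\to\infty$ through values with $\mu(|\tau_+|=4A)=0$. This bounds the left side by $-g_n\mathcal M(\mu)+o(g_n)$.

Entropy is upper semicontinuous under weak convergence with bounded second moments. Indeed, up to a constant it is the mean $\ell_1$ norm minus the KL divergence to a product Laplace law. If $g<\infty$, comparison with \eqref{eq:recovery} therefore shows that $\mu$ maximizes $\mathcal E-g\mathcal M$ on $\Pi$. The maximum is finite and the functional is strictly concave where finite, so the maximizer is unique.

If $g=\infty$, divide by $g_n$ and use that the entropy terms are bounded above. We obtain $\mathcal M(\mu)\le\mathcal M(\mu')$ whenever $\mathcal E(\mu')$ is finite. Such $\mu'$ are dense in $\Pi$: replace $\tau$ by $\sqrt{1-t}\,\tau+\sqrt t\,\sigma\zeta$, with independent $\zeta\sim N(0,I_2)$, and let $t\downarrow0$. Since the marginals are fixed, $\Pi$ is weakly compact and $\mathcal M$ is continuous on it. So $\mu$ minimizes $\mathcal M$. This proves (2).

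\textit{Step 6. The shape of the limit.} Replacing $\mu\in\Pi$ by the normal law with the same covariance decreases neither entropy. Hence $\mu_0$ is normal. Its correlation $\varrho$ maximizes $\log(1-\varrho^2)+(\alpha-1)\log(1+\varrho)$, so $\varrho=(\alpha-1)/(\alpha+1)$. The variance of $\tau_+$ is then $4\alpha\sigma^2/(\alpha+1)$.

Choose bounded, compactly supported functions $w_1$ and $w_2$, with $w_1$ even and $w_2$ odd, such that
\[
\int w_1=0,\qquad\int x^2w_1(x)\,dx=1,\qquad\int xw_2(x)\,dx=-1 .
\]
For small $|t|$, the density $\mu^t=\mu_0+t\,w_1\otimes w_2$ belongs to $\Pi$, and $\mathcal M(\mu^t)=-3t$. The function $t\mapsto\mathcal E(\mu^t)$ is smooth near zero. It is even, because $\tau\mapsto-\tau$ maps $\mu^t$ to $\mu^{-t}$. For $0<g<\infty$ and small $t>0$, it follows that
\[
\mathcal E(\mu_g)-g\mathcal M(\mu_g)\ge\mathcal E(\mu_0)+3gt-O(t^2)>\mathcal E(\mu_0)\ge\mathcal E(\mu_g).
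\]
Thus $\mathcal M(\mu_g)<0$. For $g=\infty$, the same perturbation gives $\min_\Pi\mathcal M<0$.

In either case, the limit laws in (2) form a weakly compact set of centered laws with negative third moments. This set is disjoint from the closed set of univariate normal laws, including the degenerate ones. The two sets are therefore at positive Prokhorov distance. Total variation dominates the Prokhorov distance, and does not increase under marginalization or rescaling. This proves (3).

\section{Proof of Proposition~\ref{prop:gmm}}
Constants here may depend on $K_0,B_0,\sigma_0,c_0$. Condition (C1) is immediate. Since $\log f(x,z\mid\mu)=\text{const}-\|x-\mu_z\|^2/2$, condition (C2) holds with $N(x,u)=C(\|u\|+\sum_k|x^\top u_k|)$.

For (C3), note that the KL divergence depends only on the projection of the data onto the span of $e_1$ and all $\mu_k,\mu_k^0$. After a rotation fixing $e_1$, it suffices to treat $D\le2K_0+1$. In each such dimension, the admissible pairs $(\mu,\mu^0)$ form a compact set. Suppose that $K(\mu)/\|\mu-\mu^0\|^2\to0$ along a convergent sequence of pairs.

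If the two limits differ, they have the same mixture density. By Fourier transformation they have the same atoms, and the ordering makes them equal, a contradiction. If the two limits agree, Taylor's formula gives a unit null vector $u$ of the Fisher information at the limit. Then $\sum_ku_k^\top(x-\mu_k^0)e^{-\|x-\mu_k^0\|^2/2}=0$ for all $x$. Distinct exponentials $e^{x^\top\mu_k^0}$ are linearly independent over polynomials, so $u=0$, again a contradiction. This proves (C3), and hence (C4).

By the law of total variance, $V+W$ is the complete-data information, which equals $I_p/K_0$. This gives the formula for $H$, and Corollary~\ref{cor:rates} gives the rate.

\begin{thebibliography}{99}

\bibitem[Berlin and Kac(1952)]{berlin}
Berlin, T. H. and Kac, M. (1952). The spherical model of a ferromagnet. \emph{Physical Review}, 86:821--835.

\bibitem[Blei et~al.(2017)]{blei}
Blei, D. M., Kucukelbir, A., and McAuliffe, J. D. (2017). Variational inference: A review for statisticians. \emph{Journal of the American Statistical Association}, 112:859--877.

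\bibitem[Chen et~al.(2015)]{chen}
Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689.

\bibitem[Dhaka et~al.(2021)]{dhaka}
Dhaka, A. K., Catalina, A., Welandawe, M., Andersen, M. R., Huggins, J., and Vehtari, A. (2021). Challenges and opportunities in high-dimensional variational inference. arXiv:2103.01085.

\bibitem[Dieng et~al.(2017)]{dieng}
Dieng, A. B., Tran, D., Ranganath, R., Paisley, J., and Blei, D. M. (2017). Variational inference via $\chi$ upper bound minimization. \emph{Advances in Neural Information Processing Systems}, 30.

\bibitem[Han and Yang(2019)]{han}
Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

\bibitem[Jaiswal et~al.(2020)]{jaiswal}
Jaiswal, P., Rao, V. A., and Honnappa, H. (2020). Asymptotic consistency of $\alpha$-R\'enyi-approximate posteriors. \emph{Journal of Machine Learning Research}, 21. arXiv:1902.01902.

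\bibitem[Katsevich(2023)]{katsevich}
Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem[Katsevich and Rigollet(2024)]{kr}
Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics}, 52. arXiv:2301.02168.

\bibitem[Koml\'os(1967)]{komlos}
Koml\'os, J. (1967). A generalization of a problem of Steinhaus. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:217--229.

\bibitem[Lapidoth and Pfister(2019)]{lapidoth}
Lapidoth, A. and Pfister, C. (2019). Two measures of dependence. \emph{Entropy}, 21:778.

\bibitem[L\'eonard(2014)]{leonard}
L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete and Continuous Dynamical Systems}, 34:1533--1574.

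\bibitem[Li and Turner(2016)]{li}
Li, Y. and Turner, R. E. (2016). R\'enyi divergence variational inference. \emph{Advances in Neural Information Processing Systems}, 29.

\bibitem[Margossian et~al.(2025)]{margossian}
Margossian, C. C., Pillaud-Vivien, L., and Saul, L. K. (2025). Variational inference for uncertainty quantification: An analysis of trade-offs. \emph{Journal of Machine Learning Research}, 26. arXiv:2403.13748.

\bibitem[Minka(2005)]{minka}
Minka, T. (2005). Divergence measures and message passing. Technical Report MSR-TR-2005-173, Microsoft Research.

\bibitem[Pisier(1986)]{pisier}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.

\bibitem[Sheng et~al.(2025)]{sheng}
Sheng, S., Wu, B., Gonz\'alez-Sanz, A., and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.

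\bibitem[Spokoiny(2013)]{spokoiny}
Spokoiny, V. (2013). Bernstein--von Mises theorem for growing parameter dimension. arXiv:1302.3430.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600.

\bibitem[van Erven and Harremo\"es(2014)]{erven}
van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60:3797--3820.

\bibitem[Wang and Blei(2019)]{wang}
Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. \emph{Journal of the American Statistical Association}, 114:1147--1161.

\bibitem[Yan et~al.(2025)]{yan}
Yan, J., Xu, P., and Wang, T. (2025). Variational Bernstein--von Mises theorem with increasing parameter dimension. arXiv:2508.02585.

\bibitem[Zhang and Gao(2020)]{zhang}
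Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. \emph{Annals of Statistics}, 48:2180--2207.

\end{thebibliography}
\end{document}
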